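\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{{\bf R}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\car}{car}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{When does the bundle Newton method converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bundle Newton method of Lewis and Wylie minimizes a black-box nonsmooth function using a fixed number of reference points. That number is bounded below by a Carath\'eodory number, and above by one plus the dimension of the subdifferential. In the only case where convergence has been proved, the two bounds agree. We ask whether this agreement is the reason for convergence. When the bounds agree, we prove local multistep quadratic convergence for maxima of any number of strongly convex functions, with no independence assumption on their gradients. When the bounds differ, as they do for Euclidean norms and multiple eigenvalues, we find open sets of well-conditioned, nearly stationary bundles, arbitrarily close to the minimizer, from which the method runs forever without converging. For generic decomposable objectives with an active manifold of positive dimension, and bundles of the larger size, the answer is exact. Using Hessians of the active pieces, the method is locally convergent if and only if the bounds agree. Using Hessians of the objective, it is locally convergent if and only if the subdifferential is a polytope.
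\end{abstract}

\noindent{\bf Key words:} nonsmooth optimization, bundle Newton method, Carath\'eodory number, quadratic convergence, partial smoothness, eigenvalue optimization

\section{Introduction}

The standing of Newton's method in smooth optimization rests on a local guarantee: every starting point near a nondegenerate minimizer leads to rapid convergence. For nonsmooth objectives, such guarantees usually require access to the structure of the function, as in eigenvalue optimization \cite{overton} or composite minimization \cite{bim}. Less is known when the function is a black box. The $\mathcal{VU}$ algorithm \cite{ms} and the recent higher-order cutting-plane method of Gebken and Ulbrich \cite{gu} make superlinear progress along their serious steps. Superlinear rates that count every oracle call are available for sharp semismooth problems \cite{cd}, and for certain maxima of finitely many smooth functions \cite{gu,lw}.

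Of these algorithms, the closest to Newton's is the bundle Newton method of Lewis and Wylie \cite{lw}. It keeps $k$ reference points, solves an equality-constrained quadratic program, and trades the solution for one old point. Its authors argue that $k$ must lie between two numbers attached to the minimizer: the Carath\'eodory number of the limiting gradients, and one plus the dimension of the subdifferential. They recommend the upper bound. They prove quadratic convergence for a maximum of exactly $k$ functions with affinely independent gradients, and report encouraging experiments well outside that class. Within that class, the two bounds happen to be equal.

We ask whether this equality is what makes the method work. Up to one caveat, it is. Equality alone gives multistep quadratic convergence, however many smooth pieces meet at the minimizer (Theorem~\ref{fast}). Strict inequality typically creates a trap, in which some reference points look so nearly stationary that the method never discards them (Theorem~\ref{trap}). The caveat concerns curved subdifferentials, where the Hessians of the objective cause a separate instability (Theorem~\ref{jump}). Together these results characterize local convergence for generic decomposable functions (Theorem~\ref{main}). In particular, the local theorem of \cite{lw} cannot be extended to the maximum eigenvalue function. We know of no earlier convergence or nonconvergence theorem for this method on convex functions outside the class treated in \cite{lw}.

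Several ingredients are borrowed. Our estimate of the Newton step is a uniform version of the one in \cite{lw}. Equality of the two bounds plays the part of the Haar condition in classical exchange algorithms \cite{cg,powell}. Our count of the iterations needed to discard an old point follows the analysis of the simplex method by Ye \cite{ye} and by Kitahara and Mizuno \cite{km}. Decomposable functions were introduced by Shapiro \cite{shapiro}.

Our negative results concern guarantees. The bad sets of bundles are open but thin, and we make no claim about a typical start.

\section{The bundle Newton method}

We consider a function $f$ on $\R^n$ that is convex near a minimizer, and twice continuously differentiable around each point of a set $\D$. After a translation, the minimizer is $0$ and $f(0)=0$. We write
\[
m=\dim\partial f(0),
\]
and assume $m\ge1$. A {\em bundle} is a finite set $S\subset\D$, and its radius is $\rad S=\max_{s\in S}|s|$. At each {\em reference point} $s\in S$, an oracle supplies $f(s)$, the gradient $g_s=\nabla f(s)$, and a symmetric matrix $H_s$. These define the models
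\[
l_s(x)=f(s)+\ip{g_s}{x-s},\qquad q_s(x)=l_s(x)+\tfrac12\ip{H_s(x-s)}{x-s}.
\]
In the analysis we write $l_s(x)=\ip{g_s}{x}-e_s$, where $e_s\ge0$ is the {\em linearization error} at the minimizer. With $\Delta_S$ denoting the unit simplex in $\R^S$, the {\em optimality measure} is
\[
\Theta(S)=\min_{\lambda\in\Delta_S}\Big|\sum_{s\in S}\lambda_sg_s\Big|.
\]
The {\em active subspace} $M_S$ consists of the points where all the functions $l_s$ agree. We denote the parallel linear subspace by $T_S$. Here is the method of \cite{lw}, with its stopping tolerances set to zero.

\begin{alg}[$k$-bundle Newton method]\label{alg}
Given a bundle $S$ of size $k$, repeat the following steps.
\begin{enumerate}
\item Choose $\lambda\in\Delta_S$ attaining $\Theta(S)$.
\item Let $\hat x$ minimize $\sum_s\lambda_sq_s$ over $M_S$. Stop if $\hat x\notin\D$.
\item Replace by $\hat x$ a point $s\in S$ that minimizes $\Theta\big((S\setminus\{s\})\cup\{\hat x\}\big)$.
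\end{enumerate}
\end{alg}

\subsubsection*{The role of the Hessians}

The algorithm in \cite{lw} uses {\em exact Hessians}, $H_s=\nabla^2f(s)$. When $f$ is a pointwise maximum of smooth functions, we also consider {\em piece Hessians}, meaning that $H_s$ is the Hessian at $s$ of one of the functions attaining the maximum there. For a finite maximum, exact Hessians are piece Hessians, because some piece agrees with $f$ on an open set whose closure contains $s$. For infinite maxima the two can differ.

\section{Motivating the question}

\subsection{Two bounds on the bundle size}

Let $\Gamma$ be the compact set of all limits of gradients $\nabla f(s)$ as $s\to0$ in $\D$. We assume $0\in\conv\Gamma$, which holds whenever $\D$ is dense near $0$. The {\em Carath\'eodory number} $\car\Gamma$ is the least size of a subset of $\Gamma$ whose convex hull contains zero. The bounds from \cite[Section 3]{lw} are
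\begin{equation}\label{bounds}
\car\Gamma~\le~k~\le~m+1.
\end{equation}
The first allows $\Theta(S)$ to tend to zero, and the second allows the gradients to stay uniformly affinely independent. From now on we make the recommended choice $k=m+1$.

The theorem in \cite{lw} starts from a bundle having one point in each smooth piece. Near the minimizer, that amounts to saying that $\Theta(S)$ is small, which suggests the following general notion.

\begin{defn}\label{local}
The method is {\em locally convergent} if, for every $\epsilon>0$, there exists $\delta>0$ with the following property. Any run starting from a bundle with $\rad S\le\delta$ and $\Theta(S)\le\delta$ generates only points of norm at most $\epsilon$, and either stops at a point outside $\D$ or has $\rad S\to0$.
\end{defn}

\subsection{What can go wrong}

Consider, informally, the function
\begin{equation}\label{model}
f(x)=\sqrt{x_1^2+x_2^2}+\tfrac12|x|^2\qquad(x\in\R^3).
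\end{equation}
Here $\Gamma$ is a circle, so $\car\Gamma=2$ and $k=3$. Suppose that two reference points, at distance about $r$ from the minimizer, have almost exactly opposite gradients. The Newton point lies at distance about $r^2$, as it should. However, the pair already has a tiny optimality measure, and breaking it up would increase that measure. Step 3 therefore discards the third point, even when it is by far the most accurate. The errors of the old pair then enter every later step. We make this argument rigorous in Section~\ref{differ}.

\section{Two tools}

For a list of at most $n+1$ vectors $g_s\in\R^n$, the {\em independence modulus} is the least singular value of the matrix with columns $(g_s,1)$. We write $\sigma(S)$ for the independence modulus of the gradients in a bundle $S$.

\begin{lem}\label{linear}
Suppose $\sigma(S)\ge\sigma>0$, and $H_s\succeq\mu I$ for all $s\in S$, where $\mu>0$.
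\begin{itemize}
\item[\rm(i)] Any $\lambda,\lambda'\in\Delta_S$ satisfy $\sigma|\lambda-\lambda'|\le|\sum_s(\lambda_s-\lambda'_s)g_s|$.
\item[\rm(ii)] The active subspace contains a point $x_0$ with $\sigma|x_0|\le(\sum_se_s^2)^{1/2}$.
\item[\rm(iii)] The point $\hat x$ is unique. If the derivative of $\sum_s\lambda_sq_s$ at $x_0$ along every unit vector in $T_S$ is at most $\epsilon$, then $|\hat x-x_0|\le\epsilon/\mu$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) follows from the definition of the modulus. For (ii), take the shortest solution $(x,t)$ of the system $\ip{g_s}{x}-t=e_s$, for $s\in S$. Part (iii) follows from strong convexity.
\end{proof}

We also recall the {\em ratio test}. Suppose that $m+1$ affinely independent vectors in an $m$-dimensional subspace have zero in their convex hull. Then any further vector in the subspace can be substituted for one of them so that zero remains in the convex hull.

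Our second tool shows that equality in (\ref{bounds}) rules out degenerate simplices.

\begin{lem}\label{margin}
Suppose $\car\Gamma=k=m+1$, and let $V$ be the span of $\partial f(0)$. Then there exist constants $\alpha,\sigma,\delta>0$, with $\alpha$ depending only on $\Gamma$, such that the following holds. If $k$ vectors in $V$ each lie within distance $\delta$ of $\Gamma$, and their convex hull comes within distance $\delta$ of zero, then their independence modulus is at least $\sigma$, and the barycentric coordinates of zero are all at least $\alpha$.
\end{lem}

\begin{proof}
The lists in $\Gamma^k$ whose convex hull contains zero form a compact set. No proper sublist has zero in its convex hull. Hence, by Carath\'eodory's theorem, each such list is affinely independent and gives zero positive barycentric coordinates. Near such a list in $V^k$, both the modulus and the coordinates are continuous. Let $2\sigma$ and $2\alpha$ be their least values over the compact set. Any sequence of lists satisfying the hypothesis with $\delta\to0$ accumulates only in that set, so all sufficiently small $\delta$ suffice.
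\end{proof}

\section{The max function case}

We first show that equality of the bounds is sufficient. The index set below may be infinite, and the gradients of the pieces need not be independent.

\begin{ass}\label{family}
On a ball around $0$ we have $f=\max_{i\in\mathcal I}f_i$, where each $f_i$ is twice differentiable and $f_i(0)=0$. For constants $0<\mu\le L$, each piece satisfies $|\nabla f_i|\le L$ and $\mu I\preceq\nabla^2f_i\preceq LI$ on the ball, and $\nabla^2f_i$ is $L$-Lipschitz there.
\end{ass}

For a finite maximum, the condition $f_i(0)=0$ is no restriction, since we can delete the inactive pieces. Throughout this section we suppose $\car\Gamma=k$, and we use piece Hessians.

If the oracle uses the piece $f_i$ at the point $s$, define $\gamma_s=\nabla f_i(0)$, which lies in $\partial f(0)$. Since $g_s=\nabla f_i(s)$, Taylor's theorem gives
\begin{equation}\label{taylor}
|g_s-\gamma_s|\le L|s|,\qquad \nabla q_s(0)=\gamma_s+O(|s|^2),\qquad \tfrac{\mu}{2}|s|^2\le e_s\le\tfrac L2|s|^2 .
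\end{equation}
Take $\alpha,\sigma,\delta$ from Lemma~\ref{margin}. Choose $r_0>0$ so small that $Lr_0\le\delta/2$, and that $\gamma_s$ lies within $\delta$ of $\Gamma$ whenever $|s|\le r_0$. We will decrease $r_0$ finitely many times. Call a bundle of size $k$ {\em admissible} if $\rad S\le r_0$ and $\Theta(S)\le\delta/2$.

Lemma~\ref{margin} applies to the vectors $\gamma_s$ of an admissible bundle. Hence $\sigma(S)\ge\sigma/2$ for small $r_0$, and there is a unique $\bar\lambda\in\Delta_S$ satisfying
\[
\sum_s\bar\lambda_s\gamma_s=0,\qquad\mbox{with}~\bar\lambda_s\ge\alpha~\mbox{for all}~s\in S .
\]
We write $r=\rad S$. All implied constants are uniform over admissible bundles.

\begin{prop}\label{step}
There is a constant $M$ such that every admissible bundle gives $|\hat x|\le Mr^2$.
\end{prop}

\begin{proof}
We have $|\sum_s\lambda_sg_s|\le|\sum_s\bar\lambda_sg_s|\le Lr$, so $\lambda-\bar\lambda=O(r)$ by Lemma~\ref{linear}(i). Using (\ref{taylor}),
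\[
\sum_s\lambda_s\nabla q_s(0)=\sum_s(\lambda_s-\bar\lambda_s)\gamma_s+O(r^2)=\sum_s(\lambda_s-\bar\lambda_s)g_s+O(r^2).
\]
The last sum is orthogonal to $T_S$, because its coefficients add to zero. The point $x_0$ in Lemma~\ref{linear}(ii) is $O(r^2)$, and the matrices $H_s$ are bounded. We can therefore apply Lemma~\ref{linear}(iii) with $\epsilon=O(r^2)$.
\end{proof}

We may assume $Mr_0\le1$, so that the radius never increases. To measure progress we use the weighted error
\[
E(S)=\sum_{s\in S}\bar\lambda_se_s,\qquad\mbox{which satisfies}\qquad \alpha\max_se_s\le E(S)\le\max_se_s .
\]

\begin{prop}\label{progress}
If $S$ is admissible and $\hat x\in\D$, then the next bundle $S'$ is admissible, and $E(S')\le(1-\alpha/2)E(S)$.
\end{prop}

\begin{proof}
First, $\hat x\notin S$. Otherwise $l_s(\hat x)=f(\hat x)$ for all $s\in S$, and strong convexity would force all the reference points to coincide. By the ratio test, some choice in Step 3 leaves zero in the convex hull of the vectors $\gamma_s$. Hence $\Theta(S')\le Lr\le\delta/2$, so $S'$ is admissible. Denote its weights by $\bar\lambda'$.

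Let $t$ be the common value of the numbers $l_s(\hat x)$. Since $\hat x=O(r^2)$, we have
\[
e_s=\ip{\gamma_s}{\hat x}-t+O(r^3)\qquad(s\in S).
\]
Averaging with the weights $\bar\lambda$ shows $-t=E(S)+O(r^3)$. Now use the weights $\bar\lambda'$, noting that $e_{\hat x}=O(r^4)$:
\[
E(S')=(1-\bar\lambda'_{\hat x})E(S)-\bar\lambda'_{\hat x}\ip{\gamma_{\hat x}}{\hat x}+O(r^3).
\]
We have $\ip{\gamma_{\hat x}}{\hat x}\ge f(\hat x)-\frac L2|\hat x|^2$ and $f(\hat x)\ge0$. Thus $E(S')\le(1-\alpha)E(S)+O(r^3)$. Since $E(S)\ge\alpha\mu r^2/2$, the result follows for small $r_0$.
\end{proof}

This decrease looks merely linear. However, it can happen only by discarding old points, and their replacements are quadratically smaller.

\begin{thm}[Fast convergence when the bounds agree]\label{fast}
Suppose that Assumption~\ref{family} holds and $\car\Gamma=m+1=k$. Then Algorithm~\ref{alg} with piece Hessians is locally convergent. Furthermore, for some constant $C$, the bundles $S_0,S_1,\ldots$ generated from any admissible bundle satisfy
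\[
\rad S_{j+N}\le C(\rad S_j)^2,\qquad\mbox{where}\quad N=k\Big(1+\Big\lfloor\frac2\alpha\log\frac1\alpha\Big\rfloor\Big),
\]
for as long as the iterates remain in $\D$.
\end{thm}

\begin{proof}
Local convergence follows from the two propositions and (\ref{taylor}). Set $N_0=N/k$, so that $(1-\alpha/2)^{N_0}<\alpha$. By Proposition~\ref{progress}, the largest linearization error in the bundle strictly decreases over any $N_0$ consecutive iterations.

Let $r=\rad S_j$. Every point generated from then on has error at most $\beta=\frac L2(Mr^2)^2$. If the largest error in a later bundle exceeds $\beta$, then it belongs to a point of $S_j$, and that point is discarded for good within $N_0$ iterations. Since $S_j$ has only $k$ points, all errors in $S_{j+N}$ are at most $\beta$. By (\ref{taylor}), we deduce $\rad S_{j+N}\le M\sqrt{L/\mu}\,r^2$.
\end{proof}

\noindent{\bf Note.}
For finite maxima, this theorem concerns the algorithm exactly as stated in \cite{lw}. The method stores $m+1$ points whatever the number of pieces, and $N$ depends only on the set $\Gamma$. When there are just $k$ pieces, \cite{lw} gives the better value $N=k$.

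\section{Decomposable functions}

To study necessity, we turn to the following standard model of a partly smooth function at a nondegenerate minimizer \cite{shapiro}. We include the strong convexity required in \cite{lw}.

\begin{defn}\label{decomposable}
The function $f$ is {\em decomposable} if $f=\phi+h\circ c$ near $0$, where the following conditions hold.
\begin{itemize}
\item The maps $\phi\colon\R^n\to\R$ and $c\colon\R^n\to\R^m$ are $C^3$ and vanish at $0$. Moreover $\nabla\phi(0)=0$, and $J=\nabla c(0)$ is onto.
\item The function $h$ is the support function of a compact convex semi-algebraic set $K\subset\R^m$ having zero in its interior.
\item For each $u\in K$, the piece $f_u=\phi+\ip{u}{c}$ has positive definite Hessian $B(u)=\nabla^2f_u(0)$.
\end{itemize}
\end{defn}

Then $f=\max_{u\in K}f_u$ satisfies Assumption~\ref{family}, and $\partial f(0)=J^TK$. The {\em active manifold} $c^{-1}(0)$ has dimension $n-m$. After a linear change of variables in $\R^m$ and a rotation of $\R^n$, we can write $x=(y,z)\in\R^m\times\R^{n-m}$ with $Jx=y$. We put $\pi x=z$.

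We use three facts from semi-algebraic geometry \cite{bcr}. A semi-algebraic function is $C^\infty$ off the zero set of a nonzero polynomial. A semi-algebraic set has finitely many connected components. Finally, for a semi-algebraic set $A$, the set $\cl A\setminus A$ has measure zero.

Fix an open dense semi-algebraic cone $\Omega$ on which $h$ is $C^\infty$, and take $\D=c^{-1}(\Omega)$. With $G=\nabla h(\Omega)$, we have $K=\conv\cl G$ and $\Gamma=J^T\cl G$. At a point $s\in\D$, the active piece is given by $u=\nabla h(c(s))$, and
\begin{gather}
g_s=(u,0)+B(u)s+O(|s|^2),\qquad e_s=\tfrac12\ip{B(u)s}{s}+O(|s|^3),\label{expand}\\
\nabla^2f(s)=\nabla^2f_u(s)+\nabla c(s)^T\,\nabla^2h(c(s))\,\nabla c(s).\label{hessian}
\end{gather}
The first term in (\ref{hessian}) is the piece Hessian. The second is positive semidefinite. By homogeneity,
\begin{equation}\label{homog}
\nabla^2h(y)y=0\quad\mbox{and}\quad\nabla^2h(\rho y)=\rho^{-1}\nabla^2h(y)\qquad(y\in\Omega,~\rho>0).
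\end{equation}

\begin{defn}
A {\em short representation} of zero is an equation $\sum_{p=1}^j\bar\lambda_pu_p=0$, where $j\le m$, the weights $\bar\lambda_p$ are positive and add to one, and the vectors $u_p=\nabla h(y_p)$, for points $y_p\in\Omega$, are affinely independent. It is {\em regular} if the ranges of the matrices $\nabla^2h(y_p)$, together with the differences $u_p-u_1$, span $\R^m$.
\end{defn}

Regularity says that $\sum_p\lambda_p\nabla h(y_p)$ is a submersion, as a function of the points and the weights. This is the tangent space computation familiar from Terracini's lemma on secant varieties. By a {\em vertex} of $K$ we mean a point whose normal cone has nonempty interior.

\section{When the bounds differ}\label{differ}

In the trap, $m$ reference points stay fixed, and the last alternates between two regions. We construct those regions first.

\begin{lem}\label{alternate}
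Suppose that zero lies on no segment joining two vertices of $K$, and let $\nu\in\R^m$ be a unit vector. Then there exist compact intervals $I_+\subset(0,\infty)$ and $I_-\subset(-\infty,0)$, an arbitrarily small vector $a\in\R^m$, and a vector $d\in\R^m$, with the following properties.
\begin{itemize}
\item[\rm(a)] For all $\tau\in I_+\cup I_-$, the point $a+\tau\nu$ lies in $\Omega$, and $u(\tau)=\nabla h(a+\tau\nu)$ satisfies $\tau\ip{u(\tau)}{\nu}>0$.
\item[\rm(b)] Each interval is mapped into the interior of the other by
\[
\psi(\tau)=-\frac{1+\ip{u(\tau)}{a}}{\ip{u(\tau)}{\nu}} .
\]
\item[\rm(c)] We have $\ip{u(\tau)}{d}\ge0$ on both intervals, with strict inequality throughout at least one.
\end{itemize}
\end{lem}

\begin{proof}
Choose $I_+$ and $I_-$ to have $1/h(-\nu)$ and $-1/h(\nu)$, respectively, in their interiors. Some nonzero polynomial vanishes on the complement of $\Omega$. For a generic vector $a_0$, it vanishes at neither of the points $\pm\nu+a_0$, so $\pm\nu+ta_0\in\Omega$ for all small $t>0$. Put $a=\epsilon a_0$. Since $\Omega$ is a cone, $a+\tau\nu\in\Omega$ on both intervals when $\epsilon>0$ is small. As $\epsilon\to0$, the vector $u(\tau)$ approaches the face $\partial h(\pm\nu)$, uniformly for $\tau\in I_\pm$. On that face $\ip{\cdot}{\nu}=\pm h(\pm\nu)$. Properties (a) and (b) follow.

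If zero is not in the convex hull of the two faces, then some vector $d$ has positive inner product with every point of both. In that case (c) holds for small $\epsilon$.

Otherwise, zero lies on a segment joining points $u^\pm\in\partial h(\pm\nu)$. One of these is not a vertex, and by symmetry we may suppose it is $u^+$. Its normal cone contains $\nu$ and lies in a proper subspace $W$. We choose $a_0$ outside $W$. Let $d=a-\theta\nu$, where $\theta=O(\epsilon)$ is chosen to make $d$ orthogonal to $u^+$, and hence to $u^-$. For $\tau\in I_\pm$, write $y=a+\tau\nu=d\pm|\tau+\theta|\nu$. Then
\[
\ip{u(\tau)}{d}=h(y)-|\tau+\theta|\ip{u(\tau)}{\pm\nu}\ge h(y)-|\tau+\theta|\,h(\pm\nu)=h(y)-\ip{u^\pm}{y}\ge0 .
\]
For $\tau\in I_+$, the last inequality is strict, because $y\notin W$.
\end{proof}

\begin{thm}[The Carath\'eodory trap]\label{trap}
Let $f$ be decomposable, with $2\le m<n$. Suppose that zero has a regular short representation, and lies on no segment joining two vertices of $K$. Then there exist constants $\kappa,C>0$ such that, for every small $r>0$, there is a nonempty open set of bundles of size $m+1$ with the following property. Starting from any of them, with either exact or piece Hessians, Algorithm~\ref{alg} runs forever, meets no ties, and retains $m$ of the initial points. Every bundle generated satisfies
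\[
\sigma(S)\ge\kappa,\qquad\Theta(S)\le Cr^2,\qquad\kappa r\le\rad S\le Cr,\qquad\min_Sf\ge\kappa r^2 .
\]
\end{thm}

\begin{proof}
{\em Step 1: lengthening the representation.}
The affine span of $G$ is $\R^m$, so we can extend the list $u_1,\ldots,u_j$ to $m$ affinely independent vectors in $G$. Give the new vectors small positive weights. By regularity and the implicit function theorem, we can perturb the first $j$ points and weights to restore the representation. It remains regular, so we may assume $j=m$.

The vectors $u_p$ now span a hyperplane through zero. Apply Lemma~\ref{alternate} to its unit normal $\nu$, with $a$ so small that $1+\ip{u_p}{a}>0$ for all $p$.

\medskip\noindent
{\em Step 2: the fixed reference points.}
Write $B_p=B(u_p)$, and fix a unit vector $\omega\in\R^{n-m}$. Since $B_p$ is positive definite, there are vectors $\xi_p'$ and $\xi_p''$ in $\R^n$ with
\[
J\xi_p'=y_p,\quad\pi B_p\xi_p'=0,\qquad J\xi_p''=0,\quad\pi B_p\xi_p''=\omega .
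\]
These two vectors are $B_p$-orthogonal. Hence, for a small fixed $\eta>0$, we can choose $\rho_p>0$ so that $\xi_p=\rho_p\xi_p'+\eta\ip{u_p}{d}\xi_p''$ satisfies
\begin{equation}\label{xi}
\tfrac12\ip{B_p\xi_p}{\xi_p}=1+\ip{u_p}{a}\qquad\mbox{and}\qquad\pi B_p\xi_p=\eta\ip{u_p}{d}\,\omega .
\end{equation}
In particular,
\begin{equation}\label{balance}
\pi\sum_p\bar\lambda_pB_p\xi_p=0 .
\end{equation}

Consider $J\sum_p\lambda_p\nabla f(r\zeta_p)$ as a function of $r>0$, of vectors $\zeta_p$ near $\xi_p$, and of weights $\lambda$ adding to one. Since $\nabla h(c(r\zeta))=\nabla h(c(r\zeta)/r)$, it extends to a $C^1$ function around $r=0$, where its value is $\sum_p\lambda_p\nabla h(J\zeta_p)$. By regularity, it therefore vanishes at some $\zeta_p=\xi_p+O(r)$ and $\lambda=\bar\lambda+O(r)$. For these choices, (\ref{expand}) and (\ref{balance}) give $\pi\sum_p\lambda_p\nabla f(r\zeta_p)=O(r^2)$. Thus, for a suitable constant $C_0$ and all small $r$, the conditions
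\begin{equation}\label{P}
|s_p-r\xi_p|<C_0r^2\quad(p=1,\ldots,m),\qquad\Theta(P)<C_0r^2
\end{equation}
define a nonempty open set of bundles $P=\{s_1,\ldots,s_m\}$.

\medskip\noindent
{\em Step 3: the moving reference point.}
Let $W_\pm$ be the nonempty open set of points $w$ satisfying
\[
|w|<r^{3/2}\qquad\mbox{and}\qquad|r^{-2}c(w)-a-\tau\nu|<r^{1/2}~~\mbox{for some}~\tau\in I_\pm .
\]
For small $r$, these sets lie in $\D$. Consider any bundle $S=P\cup\{w\}$, where $P$ satisfies (\ref{P}) and $w\in W_\pm$. All implied constants below are independent of $r$, $P$ and $w$. From (\ref{expand}), (\ref{homog}) and (\ref{xi}), the fixed points satisfy
\begin{equation}\label{old}
\begin{gathered}
Jg_{s_p}=u_p+O(r),\qquad\pi g_{s_p}=r\eta\ip{u_p}{d}\omega+O(r^2),\\
e_{s_p}=r^2(1+\ip{u_p}{a})+O(r^3),\qquad\nabla^2h(c(s_p))=O(r^{-1}),
\end{gathered}
\end{equation}
while the moving point satisfies
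\begin{equation}\label{new}
\begin{gathered}
Jg_w=u(\tau)+O(r^{1/2}),\qquad\pi g_w=O(r^{3/2}),\\
e_w=O(r^3),\qquad\nabla^2h(c(w))=O(r^{-2}).
\end{gathered}
\end{equation}
By Lemma~\ref{alternate}(a), the $m+1$ vectors $Jg_s$ are uniformly affinely independent. The first three bounds in the theorem now follow. The fourth holds because $\phi\ge0$ near the origin, $h$ dominates a multiple of the norm, and each $|c(s)|$ is at least a constant times $r^2$. By induction, it remains to show that $\hat x\in W_\mp$, and that the algorithm must discard $w$.

\medskip\noindent
{\em Step 4: the size of the Newton point.}
Compare $\lambda$ first with the weights attaining $\Theta(P)$, and then with $\bar\lambda$. Lemma~\ref{linear}(i) gives
\[
\lambda_w=O(r^2)\qquad\mbox{and}\qquad\lambda_{s_p}=\bar\lambda_p+O(r).
\]
Choose $x_0=O(r^2)$ in $M_S$, and let $v\in T_S$ be a unit vector. The numbers $\ip{g_s}{v}$ all agree, and $\pi g_s=O(r)$. Hence $Jv=O(r)$, and so $\nabla c(s)v=O(r)$ for all $s\in S$. With $\tilde H_s$ denoting the piece Hessian, the derivative of the subproblem objective at $x_0$ along $v$ is
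\[
\sum_s\lambda_s\ip{g_s}{v}+\sum_s\lambda_s\ip{\tilde H_s(x_0-s)}{v}
+\sum_s\lambda_s\ip{\nabla^2h(c(s))\nabla c(s)(x_0-s)}{\nabla c(s)v},
\]
where the last sum appears only for exact Hessians.

The first sum is $O(r^2)$, since $\Theta(S)\le\Theta(P)$. The second equals
\[
-r\Big\langle\sum_p\bar\lambda_pB_p\xi_p,\,v\Big\rangle+O(r^2),
\]
which is $O(r^2)$ by (\ref{balance}) and the estimate $Jv=O(r)$. In the third sum, $\nabla c(s)(x_0-s)=-c(s)+O(r^2)$, and the term $c(s)$ is annihilated, by (\ref{homog}). Since $\lambda_s\nabla^2h(c(s))=O(r^{-1})$ for all $s\in S$, this sum is also $O(r^2)$. Lemma~\ref{linear}(iii) yields $\hat x=O(r^2)$.

\medskip\noindent
{\em Step 5: the position of the Newton point.}
Put $\hat y=r^{-2}J\hat x$, and let $r^2t$ be the common value of the numbers $l_s(\hat x)$. By (\ref{old}),
\[
\ip{u_p}{\hat y-a}=1+t+O(r)\qquad(p=1,\ldots,m).
\]
Averaging with the weights $\bar\lambda$ gives $t=-1+O(r)$. Consequently $\hat y=a+\tau'\nu+O(r)$ for some bounded number $\tau'$. By (\ref{new}), the equation for $w$ reads
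\[
\ip{u(\tau)}{a+\tau'\nu}=-1+O(r^{1/2}).
\]
Thus $\tau'=\psi(\tau)+O(r^{1/2})$, which lies in $I_\mp$ for small $r$, by Lemma~\ref{alternate}(b). Since $r^{-2}c(\hat x)=\hat y+O(r^2)$, we conclude that $\hat x\in W_\mp$.

\medskip\noindent
{\em Step 6: the exchange.}
Discarding $w$ leaves an optimality measure below $C_0r^2$. Suppose that discarding some point $s_p$ did so too, with weights $\theta_s$. Then
\[
\sum_{i\ne p}\theta_{s_i}u_i+\theta_wu(\tau)+\theta_{\hat x}u(\tau')=O(r^{1/2}).
\]
Zero is not in the convex hull of $\{u_i:i\ne p\}$, so $\theta_w+\theta_{\hat x}$ is bounded away from zero. Taking the inner product with $\nu$, and using Lemma~\ref{alternate}(a), shows that each of $\theta_w$ and $\theta_{\hat x}$ is bounded away from zero.

Now test the gradients against the bounded vector $v=(r\eta d,-\omega)$. By (\ref{old}) we have $\ip{g_{s_i}}{v}=O(r^2)$ for every $i$. Applying (\ref{new}) to both $w$ and $\hat x$ gives
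\[
\Big\langle\sum_s\theta_sg_s,\,v\Big\rangle=r\eta\big(\theta_w\ip{u(\tau)}{d}+\theta_{\hat x}\ip{u(\tau')}{d}\big)+O(r^{3/2}).
\]
By Lemma~\ref{alternate}(c), the right side is at least a positive constant times $r$. The left side is $O(r^2)$, which is a contradiction for small $r$. The algorithm therefore discards $w$.
\end{proof}

\noindent{\bf Note.}
The eigenvalue experiments in \cite{lw} use a reduced system, which amounts to replacing $H_s$ by $\Pi H_s\Pi$, where $\Pi$ is the orthogonal projection onto $T_S$. The trap catches this variant too when the matrices $B(u)$ are block diagonal in $(y,z)$, as they are for (\ref{model}). Indeed, only Step 4 of the proof involves $H_s$. There, the estimate $\Pi(x_0-s_p)=-r(0,\pi\xi_p)+O(r^2)$ handles the second sum, and $\nabla c(s)\Pi(x_0-s)=O(r^2)$ handles the third.

\section{Curved subdifferentials}

One case remains: the bounds agree, but the oracle returns exact Hessians that differ from the piece Hessians. The large second term in (\ref{hessian}) is treated in \cite{lw} as a numerical difficulty. It causes trouble in exact arithmetic as well.

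\begin{thm}[Instability from exact Hessians]\label{jump}
Let $f$ be decomposable, with $m<n$, and put $k=m+1$. Consider points $y_1,\ldots,y_k\in\Omega$ whose gradients $u_i=\nabla h(y_i)$ form a simplex with zero in its interior, and suppose $\nabla^2h(y_1)\ne0$. Then there exists $\kappa>0$ such that, for all $\delta,R>0$, some bundle of size $k$ satisfies
\[
\rad S\le\delta,\qquad\Theta(S)\le\delta,\qquad\sigma(S)\ge\kappa,
\]
and yet gives $|\hat x|>R$ with exact Hessians.
\end{thm}

\begin{proof}
Put $D=\nabla^2h(y_1)$. Some vector $b$ in the basis dual to $u_2-u_1,\ldots,u_k-u_1$ has $Db\ne0$. After relabeling, $b$ spans the orthogonal complement of $\{u_i-u_1:i<k\}$.

The map $s\mapsto\big(c(s),\pi\nabla f_{u_k}(s)\big)$ fixes the origin and has invertible derivative there. For small $r>0$, and $z\in\R^{n-m}$ with $|z|\le r$, we can therefore find $s_k=O(r)$ with $c(s_k)=ry_k$ and $\pi g_{s_k}=z$. For $0<\rho\le r$ and each $i<k$, choose $s_i=O(\rho)$ with $c(s_i)=\rho y_i$. All the gradients satisfy $g_{s_i}=(u_i,0)+O(r)$. Hence, for small $r$, the three stated bounds hold, and $\lambda_{s_1}$ is bounded away from zero by Lemma~\ref{linear}(i).

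Fix such an $r$. The error $e=e_{s_k}$ has a positive limit as $z\to0$, so we can also fix $z\ne0$ with $e/|z|>R$. Now let $\rho\to0$. For $i<k$, the coefficients of $l_{s_i}$ are within $O(\rho)$ of those of $\ip{u_i}{J\,\cdot}$. These limiting functions all vanish at the point $x^*=(0,ez/|z|^2)$, and so does $l_{s_k}$. Thus $M_S$ contains a point $x^*+O(\rho)$. By (\ref{hessian}) and (\ref{homog}), the subproblem objective at that point stays bounded.

Suppose that $|\hat x|\le R$ along a sequence $\rho\to0$, and pass to a limit $x$. The contribution of the linear terms and piece Hessians to the objective at $\hat x$ is bounded, and the remaining terms are nonnegative. Therefore
\[
\rho^{-1}\ip{D\nabla c(s_1)(\hat x-s_1)}{\nabla c(s_1)(\hat x-s_1)}
\]
stays bounded, so $DJx=0$. The constraints give $\ip{u_i}{Jx}=l_{s_k}(x)$ for all $i<k$. Hence $Jx$ is a multiple of $b$, and so must be zero. But then $l_{s_k}(x)=0$, or equivalently $\ip{z}{\pi x}=e$. This forces $|x|>R$, a contradiction.
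\end{proof}

\section{Minimizing generic decomposable functions}

The side conditions in the preceding theorems hold after almost every small linear perturbation. We thus reach a complete characterization.

\begin{thm}[Characterization of local convergence]\label{main}
Let $f$ be decomposable, with $1\le m<n$. For almost all small $v\in\R^n$, the following statements hold for the function $f-\ip{v}{\cdot}$ at its unique minimizer near $0$, with bundle size $k=m+1$.
\begin{itemize}
\item[\rm(a)] With piece Hessians, Algorithm~\ref{alg} is locally convergent if and only if the two bounds in (\ref{bounds}) agree.
\item[\rm(b)] With exact Hessians, Algorithm~\ref{alg} is locally convergent if and only if the subdifferential is a polytope.
\end{itemize}
In both cases, local convergence implies $N$-step quadratic convergence for some $N$.
\end{thm}

\begin{proof}
The map $(x,u)\mapsto\nabla f_u(x)$, from $c^{-1}(0)\times\R^m$ to $\R^n$, is a diffeomorphism near $(0,0)$, because $B(0)$ is positive definite. Denote its inverse by $v\mapsto(x_v,u_v)$. Then $x_v$ is the minimizer of the perturbed function. That function is decomposable there, with $K$ and $G$ replaced by $K-u_v$ and $G-u_v$. The preimage of a null set under $v\mapsto u_v$ is null, so we may exclude any null set of values $u_v$.

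Let $A_j$ be the semi-algebraic set of convex combinations of $j$ points of $G$. The corresponding set for $\cl G$ is $\cl A_j$. For each $j\le m$, exclude the set $\cl A_j\setminus A_j$, and also the critical values of the map $(y,\lambda)\mapsto\sum_{p=1}^j\lambda_p\nabla h(y_p)$. The latter form a null set by Sard's theorem. If $m\ge2$, exclude also the segments joining pairs of vertices of $K$. There are only countably many, because the normal cones at distinct vertices have disjoint interiors. Three cases now arise for the perturbed function.

Suppose first that $\car\Gamma\le m$. Then $m\ge2$, since when $m=1$ the set $\Gamma$ consists of two nonzero points. A shortest representation of zero can be taken from $G-u_v$. Being shortest, it has positive weights and affinely independent vectors, and it is regular because $u_v$ is not a critical value. By Theorem~\ref{trap}, neither version of the method is locally convergent. Regularity with $j\le m$ also forces some matrix $\nabla^2h(y_p)$ to be nonzero, so $K$ is not a polytope.

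Suppose next that $\car\Gamma=m+1$ and $K$ is a polytope. Then $\nabla^2h=0$ on $\Omega$, the two versions coincide, and Theorem~\ref{fast} applies.

Suppose finally that $\car\Gamma=m+1$ and $K$ is not a polytope. Theorem~\ref{fast} still covers piece Hessians. Some point $y_1\in\Omega$ has $\nabla^2h(y_1)\ne0$, for otherwise $\nabla h$ would be constant on each of the finitely many components of $\Omega$. By the ratio test and Lemma~\ref{margin}, the point $u_v$ is interior to a simplex with vertices in $\cl G$, one of which is $\nabla h(y_1)$. Perturb the other vertices into $G$. Theorem~\ref{jump} now shows that the version with exact Hessians is not locally convergent.
\end{proof}

\section{Illustrative examples}

\subsubsection*{Many pieces}

Consider a smooth function plus $\|c(\cdot)\|_1$, satisfying Definition~\ref{decomposable} once the optimal multiplier is absorbed into $\phi$. Here $2^m$ pieces meet at the minimizer, so for $m\ge2$ the theorem in \cite{lw} does not apply. The bounds agree unless the multiplier lies in the convex hull of $m$ vertices of the cube $[-1,1]^m$. Outside that null set, the original algorithm converges $N$-step quadratically with only $m+1$ reference points.

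For an example separating parts (a) and (b) of Theorem~\ref{main}, let $K$ be the sum of a small ball and a simplex with zero in its interior. Then $\cl G$ stays close to the vertices of the simplex, so the bounds agree, but $K$ is not a polytope.

\subsubsection*{The Euclidean norm}

Let $h(y)=|y|-\ip{\bar u}{y}$, where $|\bar u|<1$ and $2\le m<n$. Any chord of $K$ through zero gives a short representation. It is regular, because $\nabla^2h(y_1)$ has range $y_1^\perp$ and the chord is not tangent to the sphere. A ball has no vertices, so Theorem~\ref{trap} applies for every $\bar u$. In particular, it applies to the function (\ref{model}).

\subsubsection*{An eigenvalue problem}

Consider $f(x)=\lambda_{\max}(A(x))+\frac12|x|^2$, where $A$ is an affine map into the symmetric matrices. Suppose that the largest eigenvalue at the minimizer has multiplicity $t\ge2$. The standard reduction \cite{bs,shapiro} gives an analytic symmetric $t$-by-$t$ matrix $\Xi(x)$ whose eigenvalues are the $t$ largest eigenvalues of $A(x)$, and whose second derivative at the minimizer is positive semidefinite in every direction. Let $c$ be the traceless part of $\Xi$, so $m=\frac12t(t+1)-1$.

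Assume the usual nondegeneracy conditions: $\nabla c$ is onto at the minimizer, and the optimal trace-one multiplier matrix $Y$ is positive definite. Then $f$ is decomposable, with $h(y)=\lambda_{\max}(y)-\ip{Y}{y}$. We take $\Omega$ to consist of the traceless matrices whose largest eigenvalue is simple.

The spectral decomposition $Y=\sum_p\bar\lambda_pv_pv_p^T$ gives a short representation, since $t\le m$. At $y_p=v_pv_p^T-I/t$, the range of $\nabla^2h$ is spanned by the matrices $v_pv_i^T+v_iv_p^T$, for $i\ne p$. The differences $v_pv_p^T-v_1v_1^T$ supply the remaining traceless directions, so the representation is regular. The set $K$ has no vertices, since requiring a given vector to be an eigenvector confines a matrix to a proper subspace. Thus, whenever $n>m$, every such problem has traps arbitrarily close to its solution.

\subsubsection*{Typical behavior}

The traps require $m$ reference points whose optimality measure is much smaller than their distance from the minimizer, and the bundles in Theorem~\ref{jump} have widely separated scales. Neither result conflicts with the good performance reported in \cite{lw}. Whether the method converges from most nearby bundles on eigenvalue problems, and at what rate, remains open.

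\end{document}
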